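# On Efficiently Learning Rectangles from Multiple-Instance Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the original problem of multiple-instance learning: a bag of $r$ independent instances is positive when at least one of them lies in an unknown axis-parallel rectangle in $\mathbb R^d$. With unlimited computation, about $(d/\epsilon)\log r$ bags suffice for error $\epsilon$. The best polynomial-time bound, due to Blum and Kalai (1998), is $\tilde O(d^2r/\epsilon^2)$. We determine how many bags polynomial-time learners need. First, we give a proper, distribution-free learner that uses $\tilde O(dr/\epsilon)$ bags and runs in nearly linear time. Second, assuming subexponential hardness of Learning with Errors, we show that every polynomial-time learner needs $d^{1-o(1)}r/\epsilon$ bags when the parameters are polynomially related. The cost of the bag size is thus logarithmic statistically but linear computationally. Finally, we show that the corresponding rate under one-sided label noise is $d/\epsilon^2$, so the classical reduction from bags to noisy labels loses a factor of $1/\epsilon$.

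## 1 Introduction

Suppose a learner receives *bags* $X=(x_1,\dots,x_r)$ of instances drawn independently from an unknown distribution on $\mathbb R^d$. An instance is positive if it lies in an unknown axis-parallel rectangle $R^*$. The instance labels are hidden, and the learner is only told whether each bag contains a positive instance. It must predict the labels of new bags.

**Example 1 (Drug activity [1]).** A molecule can take $r$ shapes, each described by $d$ measurements. It binds to a receptor if, for some shape, every measurement is in the right range. An experiment reveals whether the molecule binds, but not which shape is responsible.

A sequence of papers gave polynomial-time learners for this problem. Later, Sabato and Tishby [5] showed that the induced class of bag classifiers has VC dimension $O(d\log 2r)$, so exhaustive search needs far less data.

| | Bags | Time |
|---|---|---|
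| Long and Tan [2], product distributions | $\tilde O(d^2r^6/\epsilon^{10})$ | polynomial |
| Auer, Long and Srinivasan [3] | $\tilde O(d^2r^2/\epsilon^2)$ | polynomial |
| Blum and Kalai [4] | $\tilde O(d^2r/\epsilon^2)$ | polynomial |
| Exhaustive search [5] | $O\big((d/\epsilon)\log(2r)\log(1/\epsilon)\big)$ | exponential in $d$ |
| **Theorem 1** | $\tilde O(dr/\epsilon)$ | nearly linear |
| **Theorem 2** (conditional) | at least $d^{1-o(1)}r/\epsilon$ | any polynomial |

To our knowledge, the bound of [4] has not been improved, and no computational lower bound was known for independent instances. This leaves two questions: *how many bags does an efficient learner need?* and *is a bag more useful than the noisy labels to which [4] reduces it?*

**Contributions.** We answer both.

- We give an efficient learner that improves on [4] by a factor of $d/\epsilon$, see Section 3.
- We prove a matching lower bound for all efficient learners, proper or not, from the hardness of Learning with Errors (LWE), see Section 4.
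- We prove matching bounds of order $d/\epsilon^2$ for efficient learning under one-sided noise, the lower one again from LWE. Bags of constant size need only $\tilde O(d/\epsilon)$, see Section 5.

The appendix contains complete proofs.

## 2 Preliminaries

The notation $\tilde O$ hides logarithmic factors. A quantity is *negligible* if it is $d^{-\omega(1)}$. We write $\mu(f)=\int f\,d\mu$.

**Rectangles and bags.** A rectangle is a product of $d$ closed intervals, which may be empty or unbounded. On $\{0,1\}^d$, rectangles include the monotone conjunctions. A bag is drawn from $D^r$, where $D$ is arbitrary, and its label is $1$ if it meets $R^*$. The error of a bag classifier is the probability that it mislabels a new bag. A rectangle $R$ acts as the classifier that outputs $1$ on the bags that meet $R$.

**Learners.** Given $d,r$, parameters $\epsilon,\delta\in(0,1/2]$ and independent labeled bags, a learner must achieve error at most $\epsilon$ with probability at least $1-\delta$, for every $D$ and $R^*$. It is *efficient* if both it and its classifier run in time polynomial in $d,r,1/\epsilon,1/\delta$. Comparing two reals takes unit time.

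**Hardness assumption.** An *LWE sample* for a secret $s\in\mathbb Z_q^\lambda$ is a pair $(a,\langle a,s\rangle+e)$, where $a$ is uniform and $e$ is independent noise.

**Assumption 1 (Subexponential LWE).** *There are a constant $\beta>1/2$, odd primes $q=\lambda^{O(1)}$ and noise distributions supported in $(-q/4,q/4)$ such that the following holds for all large $\lambda$. No randomized circuit of size $2^{\lambda^\beta}$ finds a uniformly random secret from independent LWE samples with probability $2^{-\lambda^\beta}$ or more.*

The usual choice is Gaussian noise of width $\Theta(\sqrt\lambda)$ with $q\ge\lambda^2$, for which truncation at $q/4$ is undetectable. The best known attacks then take time $2^{\lambda^{1-o(1)}}$, and Regev [8] gives a quantum reduction from worst-case lattice problems. Some assumption is necessary: if $\mathrm P=\mathrm{NP}$, a consistent rectangle can be found efficiently.

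## 3 Learning from Few Bags

We first show how to extract instances that are certainly positive (Lemma 1). We then grow a rectangle around them (Theorem 1).

### 3.1 Certifying Positive Instances

We give each instance a score, such that negative instances have mean score at most zero wherever they are located. A run of instances with an unusually large total must then contain a positive one.

**Definition 1 (Sweep).** The input is a list of $n$ points with scores at most $1$, and a parameter $L\ge1$. Make one *pass* for each of the $2d$ functions $x\mapsto\pm x^{(i)}$, where $x^{(i)}$ is the $i$-th coordinate. A pass deletes the remaining points one at a time in increasing order of that function, breaking ties by list position. It stops as soon as the $\ell$ points it has deleted have total score greater than $\sqrt{2\ell L}$, or when no point remains. The points left at the end are the *survivors*.

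A score is read only when its point is deleted, so earlier passes cannot overfit the scores seen by later ones.

**Lemma 1.**

1. *The deleted points have total score at most $2\sqrt{dnL}+2d$.*
2. *List the scores of the deleted points outside $R^*$ in order of deletion. If, for every $\ell$, every $\ell$ consecutive entries sum to at most $\sqrt{2\ell L}$, then all survivors lie in $R^*$.*

### 3.2 Sample Complexity

For a large absolute constant $C$, let
$$L=C\ln\frac{dr}{\epsilon\delta},\qquad M=\lceil128\,drL\rceil,\qquad T=\Big\lceil128\ln\frac2{\epsilon\delta}\Big\rceil .$$
The learner starts with $R=\emptyset$, repeats the following round $T$ times, and returns $R$.

1. Draw $\lceil2M/\epsilon\rceil$ new bags. If fewer than $M$ are negative, return $\mathbb R^d$. Otherwise, if fewer than $M$ are positive and miss $R$, return $R$.
2. Take the first $M$ bags of each of these two kinds. Give score $1$ to the instances of the positive bags and score $-(1-1/r)$ to those of the negative bags.
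3. Shuffle these $2Mr$ instances and run Sweep. Replace $R$ by the smallest rectangle containing $R$ and the survivors.

**Theorem 1 (Efficient learning).** *For every $D$ and $R^*$, with probability at least $1-\delta$ the learner returns a rectangle of error at most $\epsilon$. It uses*
$$O\Big(\frac{dr}{\epsilon}\,\log\frac{dr}{\epsilon\delta}\,\log\frac1{\epsilon\delta}\Big)$$
*bags and runs in time nearly linear in the size of its input.*

*Proof sketch.* The scores sum to $M$. Every positive bag contains a positive instance, so the scores of the negative instances sum to at most zero. By Lemma 1, at least $M/2$ instances survive, and with high probability all of them are positive. Covering them removes a constant fraction of the error. ∎

**Remark.** The bag structure is used twice. It guarantees $M$ positive instances, and it lets us discard a whole bag once $R$ explains its label. Consequently, uncovered positives make up at least a $1/r$ fraction of the retained positive bags, however small the error has become.

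## 4 A Matching Lower Bound for Efficient Learners

We first encode an LWE secret as a conjunction whose negative instances can be sampled without the secret (Lemma 2). We then combine $d^{1-o(1)}$ copies (Theorem 2).

### 4.1 Encoding a Secret as a Conjunction

Fix $\zeta$ with $1/(2\beta)<\zeta<1$, and let
$$k=\lceil(\ln d)^\zeta\rceil,\qquad \lambda=k^2,\qquad Q=q^k .$$
Then $Q=d^{o(1)}$ and $2^{\lambda^\beta}=d^{\omega(1)}$. Under Assumption 1, circuits of size polynomial in $d$ therefore find the secret with negligible probability.

**Definition 2 (Guesses).** Split $s$ into $s_1,\dots,s_k\in\mathbb Z_q^k$. A *guess* is a tuple $\omega=((a_i,b_i))_{i\le k}\in(\mathbb Z_q^k\times\mathbb Z_q)^k$. Let $u_s(\omega)$ count the indices with $b_i\ne\langle a_i,s_i\rangle$. Let $U$ be uniform on all guesses, let $P_s$ be uniform on those with $u_s=0$, and define $N_s$ by
$$\frac{dN_s}{dU}=1-\Big(\frac{-1}{q-1}\Big)^{u_s}.$$

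We encode a guess by $g=kq^{k+1}=d^{o(1)}$ bits indexed by triples $(i,a,b)$, with zeros exactly at the triples $(i,a_i,b_i)$. Then $u_s=0$ is the monotone conjunction of the bits with $b\ne\langle a,s_i\rangle$. Its probability is $1$ under $P_s$, $0$ under $N_s$, and $1/Q$ under $U$.

**Lemma 2.**

1. *An efficient randomized map, which does not depend on $s$, sends an LWE sample to a sample of $N_s$ and a uniform pair to a sample of $U$.*
2. *There is a function $f_s$ with $|f_s|\le Q$ and $N_s(f_s)=1$ such that*
$$P_s=f_sN_s+Q\,(U-N_s).\tag{1}$$

In (1), the last term is computationally invisible. The first term is a signed reweighting of the negative instances, which is statistically hard to detect among many other negatives.

### 4.2 The Lower Bound

**Theorem 2 (Lower bound).** *Suppose Assumption 1 holds. Fix $\gamma\in(0,1)$, $c\ge1$ and an efficient learner. For all large $d$, and all $r,\epsilon$ with*
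$$d^{1/c}\le r\le d^c,\qquad d^{-c}\le\epsilon\le1/80,$$
*the learner needs more than $d^{1-\gamma}r/\epsilon$ bags at $\delta=1/10$. This holds even for monotone conjunctions on $\{0,1\}^d$.*

*Proof sketch.* The difficulty is that a positive bag must really contain a positive instance, and a reduction cannot produce one without the secret. We use many independent secrets, whose shares of the positive instances decrease geometrically. Going from the rarest secret to the most common, we replace $P_s$ by $f_sN_s$.

The mass already replaced absorbs the negative coefficient in (1), so each step merely exchanges samples of $U$ for samples of $N_s$. The remaining data still depend on the current secret. With fewer than $d^{1-\gamma}r/\epsilon$ bags, this dependence is too weak to help find it, so the exchange goes unnoticed. At the end, a positive test bag is statistically close to a negative one. ∎

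**Remark.** Each exponent in Theorem 1 is optimal separately. If an efficient learner always uses $\tilde O(d^{\alpha_1}r^{\alpha_2}\epsilon^{-\alpha_3})$ bags, then $\alpha_1,\alpha_2,\alpha_3\ge1$. To see this, take $c$ large and $\gamma$ small, and apply Theorem 2 with $(r,\epsilon)$ equal to $(\lceil d^{1/c}\rceil,1/80)$, $(d^c,1/80)$ and $(d,d^{-c})$. Some upper limit on $r$ is needed in the theorem, since exhaustive search is efficient for constant $d$.

## 5 Learning Under One-Sided Noise

Blum and Kalai [4] observed that attaching a bag's label to its first instance yields an example with one-sided noise. We now measure what this reduction loses.

**Problem setting.** The learner receives single instances $x\sim D$. Positive instances have label $1$. Negative instances independently have label $1$ with a known probability $\eta$, and label $0$ otherwise. Error is measured against the true instance labels. For fixed $\eta$, $\tilde O(d/\epsilon)$ examples suffice with unlimited computation [7].

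**Theorem 3 (One-sided noise).** *Fix $\eta\in(0,1)$.*

1. *Rectangles are efficiently and properly learnable from $O\big(\frac d{\epsilon^2}\log\frac d{\epsilon\delta}\big)$ examples.*
2. *Suppose Assumption 1 holds. Fix $\gamma\in(0,1)$, $c\ge1$ and an efficient learner. For all large $d$ and $d^{-c}\le\epsilon\le d^{-1/c}$, the learner needs more than $d^{1-\gamma}/\epsilon^2$ examples at $\delta=1/10$, even for monotone conjunctions.*

**Remark 1.** Take $r=2$, and add mass at the all-ones point of the hard distribution until half of the instances are positive. The reduction of [4] then produces noise of rate exactly $1/2$. An efficient learner that sees only its output needs $d^{1-o(1)}/\epsilon^2$ bags, whereas Theorem 1 uses $\tilde O(d/\epsilon)$.

**Remark 2.** Changing each label $1$ to $0$ with probability $\eta/(1+\eta)$ gives symmetric noise of that rate. The lower bound therefore also holds for conjunctions, and hence for halfspaces, under random classification noise of any fixed rate in $(0,1/2)$.

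## 6 Related Work

**Multiple-instance learning.** The closest works are [2, 3, 4]. When the instances in a bag may be arbitrarily dependent, learning rectangles is as hard as learning DNF formulas [3]. That argument does not apply to independent instances. For dependent instances, efficient learners are known given a suitable one-sided learning oracle [5], or for halfspaces with a margin [6].

**Peeling rectangles.** Shrinking a rectangle from the outside is an old heuristic [1, 9]. Sadigurschi and Stemmer [10] delete data between coordinates to avoid composition costs in private learning. Sweep combines deletion with a sequential stopping rule that certifies its survivors.

**Computational sample complexity.** Gaps between efficient and unrestricted sample complexity are known under cryptographic assumptions [11] and assumptions on random constraint satisfaction [12]. For noisy halfspaces, [13] shows that a quadratic dependence on $1/\epsilon$ is needed by statistical query algorithms and low-degree tests. Our lower bounds apply to all efficient learners.

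**Techniques from cryptography.** Splitting a dense equation into table lookups is close to the dense-to-sparse reductions of [14], and our Boolean encoding is of the kind used in [15]. Lemma 2 uses an LWE sample only as a linear disequation, a problem studied in [17]. Lemma 3 below is the search-to-decision argument of [8]. Transferring the hardness of a search problem through a bounded Rényi divergence follows [16].

## 7 Conclusions

Under subexponential LWE, efficient learning of rectangles takes about $dr/\epsilon$ bags, and about $d/\epsilon^2$ examples with one-sided noise. Both upper bounds are unconditional. The lower bounds lose a factor of $d^{o(1)}$ and require polynomially related parameters. It remains open whether that factor can be made polylogarithmic, and whether polynomial hardness of LWE suffices.

# Appendix

Appendix A lists standard inequalities. Appendices B, C and D prove the results of Sections 3, 4 and 5.

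## A Preliminaries

**Hoeffding's inequality [18].** A sum of $\ell$ independent variables with values in an interval of length $b$ exceeds its mean by $t$ with probability at most $\exp(-2t^2/(\ell b^2))$. The same holds for sampling without replacement.

**Chernoff bounds.** If $Y$ is binomial with mean $\mu$, then $\Pr[Y\le\mu/2]\le e^{-\mu/8}$, and $\Pr[Y\ge t]\le2^{-t}$ for $t\ge6\mu$.

**Divergence.** Let $\chi^2(\mu\|\mu^\circ)=\mu^\circ\big((d\mu/d\mu^\circ-1)^2\big)$. The quantity $1+\chi^2$ multiplies over product measures. By Cauchy–Schwarz, every event $E$ satisfies
$$|\mu(E)-\mu^\circ(E)|\le\sqrt{\chi^2},\qquad \mu(E)^2\le(1+\chi^2)\,\mu^\circ(E).\tag{2}$$

## B Proofs for Section 3

**Proof of Lemma 1.** A pass that deletes $\ell\ge1$ points had not crossed its threshold before the last one. Its total score is therefore at most $\sqrt{2\ell L}+1$. The lengths of the $2d$ passes sum to at most $n$, so Cauchy–Schwarz gives part 1.

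For part 2, suppose there is a survivor. Then every pass stopped by crossing its threshold. By hypothesis, a pass that deletes only points outside $R^*$ cannot do so, and hence every pass deleted a point of $R^*$. Each coordinate of a survivor thus lies between the corresponding coordinates of two points of $R^*$. So the survivor is in $R^*$. ∎

**Proof of Theorem 1.** Consider a round that starts with $R\subseteq R^*$, and condition on the earlier rounds. We define three bad events.

*Stopping wrongly.* The error of $\mathbb R^d$ is the probability of a negative bag. The error of $R$ is the probability of a positive bag that misses $R$. If either exceeds $\epsilon$, the corresponding count in step 1 has mean at least $2M$. So step 1 returns a rectangle of error above $\epsilon$ with probability at most $2e^{-M/4}$.

Now condition on reaching step 2. Put
$$p=D(R^*\mid x\notin R),\qquad \pi=1-(1-p)^r,\qquad D_+=D(\cdot\mid R^*\setminus R).$$
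Let $K$ be the number of positive instances in the selected bags. Then $M\le K\le Mr$ and $\mathbb EK=Mrp/\pi$. Given which positions are positive, all the instances are independent. The positive ones have law $D_+$. The negative ones have law $D(\cdot\mid x\notin R^*)$, in both kinds of bag.

*Keeping a negative instance.* Condition on the shuffled list of points, without their scores. The scores of the negative points are then a uniformly random arrangement of $Mr-K$ copies of $1$ and $Mr$ copies of $-(1-1/r)$. Their sum is $M-K\le0$.

Sweep chooses each point using only the list of points and the scores already read. So the scores of the negative points in order of deletion, followed by the unread ones in list order, are again a uniformly random arrangement. By Hoeffding's inequality, a fixed window of length $\ell$ sums to more than $\sqrt{2\ell L}$ with probability at most $e^{-L}$. By Lemma 1, all survivors are positive except with probability $(2Mr)^2e^{-L}$.

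*Covering too little.* All the scores sum to $M$. The deleted ones sum to at most $\sqrt{8drML}+2d\le M/2$. Hence there are at least $M/2$ survivors. When they are all positive, their bounding rectangle is spanned by at most $2d$ of the $K$ positive instances.

Condition now on which positions are positive. Fix a $2d$-tuple of these positions, with repetitions allowed, and the instances there. Suppose they span a rectangle of $D_+$-mass below $M/(16K)$. The number of other positive instances inside it is binomial with mean below $M/16$. It reaches $M/2-2d\ge3M/8$ with probability at most $2^{-3M/8}$. A union bound shows that, outside a further event of probability $(Mr)^{2d}2^{-3M/8}$, the new rectangle $R'$ satisfies
$$R\subseteq R'\subseteq R^*,\qquad D_+(R')\ge \frac M{16K}.$$

For large $C$, the three bad events have total probability at most $\delta/(2T)$.

*Progress.* By Markov's inequality, $K\le2Mrp/\pi$ with probability at least $1/2$. If this holds and no bad event occurs, then $rp\,D_+(R')\ge\pi/32$. Let $z$ be the probability that a bag misses $R$, so that $\mathrm{err}(R)=z\pi$. Then
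$$\mathrm{err}(R)-\mathrm{err}(R')=z\big(1-(1-pD_+(R'))^r\big)\ge z\big(1-e^{-\pi/32}\big)\ge\frac{\mathrm{err}(R)}{64}.$$

Let $Y_t$ be the error after round $t$ if the learner has not stopped early and no bad event has occurred, and let $Y_t=0$ otherwise. The sequence is nonincreasing, and we have shown that $\mathbb EY_t\le(1-1/128)\,\mathbb EY_{t-1}$. Thus $\mathbb EY_T\le\epsilon\delta/2$ and $\Pr[Y_T>\epsilon]\le\delta/2$. The bad events add at most $\delta/2$.

The learner uses at most $T\lceil2M/\epsilon\rceil$ bags. Each round consists of membership tests and $2d$ sorts. ∎

## C Proofs for Section 4

Here "polynomial" means polynomial in $d$. Circuits sample from explicit finite distributions with exponentially small rounding error, which we omit. We cap the running times of the learner and its classifier, so that both are defined on all inputs.

### C.1 Proofs for Section 4.1

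**Proof of Lemma 2.** Let $\rho=-1/(q-1)$. Given $(a,v)$, split $a$ into $a_1,\dots,a_k\in\mathbb Z_q^k$. Draw $y\in\mathbb Z_q^k$ uniformly subject to $\sum_iy_i=v+(q-1)/2$. Draw independent uniform nonzero $t_1,\dots,t_k\in\mathbb Z_q$, and output $((t_ia_i,t_iy_i))_{i\le k}$. A uniform input gives a uniform output.

Suppose $v=\langle a,s\rangle+e$, and condition on $e$. Then $e'=e+(q-1)/2$ is nonzero modulo $q$. The vector $(y_i-\langle a_i,s_i\rangle)_i$ is uniform among the vectors with sum $e'$, independently of $a$. Hence $(t_ia_i)_i$ is uniform and independent of the vector of errors $\Delta_i=t_i(y_i-\langle a_i,s_i\rangle)$.

A uniform nonzero element of $\mathbb Z_q$ has all nontrivial Fourier coefficients equal to $\rho$. So a sum of $u$ independent such elements equals $e'$ with probability $(1-\rho^u)/q$. For a vector $z$ with $u$ nonzero entries,
$$\Pr[\Delta=z]=q^{-(k-1)}\Pr\Big[\sum_iz_i/t_i=e'\Big]=q^{-k}(1-\rho^u).$$
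This proves part 1, and shows that $N_s$ is a probability measure.

For part 2, the signed measure $P_s-Q(U-N_s)$ has mass $1$. Its density with respect to $U$ is $0$ where $u_s=0$, and $-Q\rho^{u_s}$ elsewhere. Take $f_s=-Q\rho^{u_s}/(1-\rho^{u_s})$ where $u_s\ge1$, and $f_s=0$ otherwise. Since $|\rho|\le1/2$, we have $|f_s|\le Q$. ∎

**Lemma 3 (Search from distinguishing).** *Let $A(Z,\omega)\in[-1,1]$ be a randomized circuit of polynomial size, and put*
$$\mathrm{adv}(s,Z)=\mathbb E_{\omega\sim U}A(Z,\omega)-\mathbb E_{\omega\sim N_s}A(Z,\omega).$$
*For every inverse polynomial $\alpha$, there is a circuit of polynomial size that, given $Z$ and fresh LWE samples, finds $s$ with probability at least $1/2$ whenever $|\mathrm{adv}(s,Z)|\ge\alpha$.*

*Proof.* To test whether a coordinate of $s$ equals $y$, take a sample $(a,v)$ and a uniform $t\in\mathbb Z_q$. Add $t$ to that coordinate of $a$, and add $ty$ to $v$. If $y$ is correct, the result is an LWE sample. Otherwise it is uniform, because $q$ is prime. Lemma 2 turns it into a sample of $N_s$ or of $U$, respectively.

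By repetition, estimate the mean of $A(Z,\cdot)$ on these samples, and its mean on $U$, each within $\alpha/8$. Accept $y$ if the estimates differ by more than $\alpha/2$. With $O(\alpha^{-2}\log(\lambda q))$ repetitions each, all $\lambda q$ tests are correct with probability at least $1/2$. ∎

### C.2 Proof of Theorem 2

Suppose that, for infinitely many $d$, the learner succeeds with $m\le d^{1-\gamma}r/\epsilon$ bags for some admissible $r,\epsilon$.

**The distribution.** Form $B=\lfloor d/g\rfloor=d^{1-o(1)}$ disjoint blocks of $g$ coordinates, with independent uniform secrets $s^1,\dots,s^B$. An instance of block $j$ encodes a guess in that block and has ones elsewhere. The target is the conjunction of the $B$ conjunctions. Write $U_j,P_j,N_j,f_j$ for the objects of Section 4.1 in block $j$. Set
$$\theta=\frac{\ln^2d}{B},\qquad \Lambda_j=(1-\theta)^j,\qquad \mu_j=\Lambda_{j-1}-\Lambda_j=\theta\Lambda_{j-1}.$$
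Then $\Lambda_B$ is negligible and $Q\theta=o(1)$. With $p=40\epsilon/r$, so that $rp\le1/2$, define
$$N=\frac1B\sum_jN_j,\qquad P=\frac1{1-\Lambda_B}\sum_j\mu_jP_j,\qquad D=(1-p)N+pP .$$

**Groups.** Let $\kappa=\lceil\ln d\rceil$ and $w=\lfloor r/\kappa\rfloor$. A *group* is a $w$-tuple of instances. For a signed measure $\nu$, put
$$G[\nu]=\frac1w\sum_{i=1}^wN^{i-1}\otimes\nu\otimes N^{w-i}.$$
For a probability measure $\nu$, this hides one sample of $\nu$ among $w-1$ samples of $N$. The map $G$ is linear. If $\nu=\varphi N$, then $G[\nu]=\bar\varphi\,N^w$, where $\bar\varphi$ is the average of $\varphi$ over the group.

Call two signed measures *close* if their difference has negligible total variation norm, uniformly in the secrets and in $j$. If polynomially many signed measures are each close to a probability measure, then their product is close to the product of those probability measures.

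**A test built from the learner.** Let $K=\lceil100\,mrp\rceil$. The test $A$ receives $K+1$ groups and $(m+2)r$ independent samples of $N$.

1. Draw independent $c_1,\dots,c_m\sim\mathrm{Bin}(r,p)$. Output $0$ if some $c_i>\kappa$ or if $\sum_ic_i>K$.
2. Form bag $i$ by shuffling together $c_i$ unused groups from the first $K$ and $r-c_iw$ unused samples of $N$. Give it label $1$ if $c_i\ge1$, and $0$ otherwise. Run the learner to obtain $h$.
3. Form $X^+$ by shuffling the last group with $r-w$ unused samples of $N$. Form $X^-$ from $r$ unused samples. Output $h(X^+)-h(X^-)$.

Suppose the groups are independent with law $G[P]$. A bag from $D^r$ is a shuffle of $\mathrm{Bin}(r,p)$ samples of $P$ with samples of $N$. So the training set can be coupled to equal a true sample unless step 1 stops. That happens with probability at most $m/\kappa!+1/100=1/100+o(1)$.

A true bag has no positive instance with probability at least $1/2$, and exactly one with probability at least $rp/2=20\epsilon$. If $\mathrm{err}(h)\le\epsilon$, it follows that $\mathbb Eh(X^-)\le1/40$ and $\mathbb Eh(X^+)\ge19/20$. The learner fails with probability at most $1/10$, so for large $d$,
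$$\mathbb EA\ge2/3.\tag{3}$$

**Hybrids.** For $0\le j\le B$, define the signed measure of mass one
$$\nu_j=\sum_{i\le j}\mu_iP_i+\sum_{i>j}\mu_if_iN_i+\Lambda_BN .$$
Let $E_j$ be the integral of $A$ when the groups are weighted by $G[\nu_j]^{K+1}$, averaged over the secrets and all other randomness. Since $\nu_B$ is close to $P$, (3) gives $E_B\ge2/3-o(1)$. We show that $\max_j|E_j-E_{j-1}|$ is negligible and that $E_0=o(1)$, which is a contradiction.

**Decomposing one step.** Fix $j\ge1$. Let $\tau=Q\mu_j$ and $\Lambda=\Lambda_{j-1}-\tau\ge\Lambda_{j-1}/2$. Define the signed measure of mass one
$$\sigma=\frac1\Lambda\Big(\sum_{i\ge j}\mu_if_iN_i+\Lambda_BN-\tau N_j\Big).$$
By (1),
$$\nu_{j-1}=\sum_{i<j}\mu_iP_i+\Lambda\sigma+\tau N_j,\qquad \nu_j=\sum_{i<j}\mu_iP_i+\Lambda\sigma+\tau U_j.\tag{4}$$

Write $\sigma=(\varphi+\psi)N$. Here $\psi=(B\mu_j/\Lambda)(f_j-1)$ on block $j$ and $\psi=0$ elsewhere, while on block $i$
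$$\Lambda\varphi=\Lambda_B+\begin{cases}0&i<j,\\ B(\mu_j-\tau)&i=j,\\ B\mu_if_i&i>j.\end{cases}$$
The function $\varphi$ is constant on block $j$ and does not involve $s^j$. Also $N_j(\psi)=0$ and $N(\varphi)=1$. Since $B\mu_i/\Lambda\le2\ln^2d$ for $i\ge j$,
$$|\varphi|,\ |\psi|\le V:=6Q\ln^2d=d^{o(1)}.$$

Let $\mathcal E$ be the set of groups that satisfy $|\bar\varphi-1|\le1/2$ and have at most $w/(2V)$ instances in block $j$. For large $d$, Appendix A gives
$$N^w(\mathcal E^c)\le2e^{-w/(8V^2)}+2^{-w/(2V)},$$
which is negligible because $r\ge d^{1/c}$. On $\mathcal E$ we have $\bar\varphi\ge1/2\ge|\bar\psi|$. With $z=N^w(\mathbf 1_{\mathcal E}\bar\varphi)$, which is negligibly far from $1$, define
$$S=z^{-1}\mathbf 1_{\mathcal E}\,(\bar\varphi+\bar\psi)\,N^w,\qquad S^\circ=z^{-1}\mathbf 1_{\mathcal E}\,\bar\varphi\,N^w .$$

Both $\mathcal E$ and $\bar\varphi$ are determined by the block indices and the instances outside block $j$. Given these, $\bar\psi$ has mean zero. Hence $S$ and $S^\circ$ are both probability measures. Moreover, $S$ is close to $G[\sigma]$, and
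$$\chi^2(S\|S^\circ)=z^{-1}N^w\big(\mathbf 1_{\mathcal E}\,\bar\psi^2/\bar\varphi\big)\le\frac{3N(\psi^2)}w\le\frac{3V^2}{Bw}.$$
Since $K\le4000\,d^{1-\gamma}r+1$, for every choice of the secrets
$$1+\chi^2\big(S^{K+1}\,\|\,(S^\circ)^{K+1}\big)\le\exp\big(d^{-\gamma+o(1)}\big)\le2.\tag{5}$$

**The secret stays hidden.** Let $Z$ consist of all the secrets except $s^j$, polynomially many independent samples of $N_j$, and $K+1$ independent groups from $S$. Define $Z^\circ$ in the same way with $S^\circ$.

A circuit with LWE samples for $s^j$ can generate $Z^\circ$. It draws the other secrets itself and samples $N_j$, and thus $N$, by Lemma 2. It samples $S^\circ$ by drawing from $N^w$ and accepting with probability $\frac23\mathbf 1_{\mathcal E}\bar\varphi$.

By Assumption 1, every circuit of polynomial size therefore finds $s^j$ from $Z^\circ$ and fresh LWE samples with negligible probability. By (5) and the second inequality in (2), the same holds with $Z$ in place of $Z^\circ$. Lemma 3 now implies that $\mathbb E|\mathrm{adv}(s^j,Z)|$ is negligible for every circuit of polynomial size. Indeed, if it were at least $\alpha$, then $|\mathrm{adv}|\ge\alpha/2$ would hold with probability at least $\alpha/4$, and we would find $s^j$ with probability at least $\alpha/8$.

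**Adjacent hybrids are indistinguishable.** By (4), $G[\nu_{j-1}]$ and $G[\nu_j]$ are close to the probability measures
$$\sum_{i<j}\mu_iG[P_i]+\Lambda S+\tau G[N_j]\qquad\text{and}\qquad\sum_{i<j}\mu_iG[P_i]+\Lambda S+\tau G[U_j].$$
Given $Z$, a circuit can generate $K+1$ independent groups, each from whichever of these two mixtures it chooses. It can also generate the samples of $N$ that $A$ needs.

Switch the $K+1$ groups from the first mixture to the second, one at a time. For a given switch, consider the circuit that receives $(Z,\omega)$ and runs $A$ as follows. It forms the switched group by placing $\omega$, in block $j$, at a random position among samples of $N$. It generates all other inputs from $Z$. The switch changes $\mathbb EA$ by $\tau\,\mathbb E\,\mathrm{adv}(s^j,Z)$ for this circuit, which is negligible.

The index $j$ and the switch can be hardwired, so the bound holds for the worst choice of both. Hence $\max_j|E_j-E_{j-1}|$ is negligible.

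**The hybrid without positive instances.** The measure $\nu_0$ has a density with respect to $N$ that has mean $1$ and absolute value at most $V$. By Cauchy–Schwarz, $G[\nu_0]-N^w$ has total variation norm at most $V/\sqrt w=o(1)$. The case $j=1$ above shows that $G[\nu_0]$ is close to a probability measure. So replacing only the last group by a sample of $N^w$ changes $E_0$ by $o(1)$.

After this replacement, $X^+$ and $X^-$ have the same law given $h$ and the secrets. Thus $E_0=o(1)$, which completes the contradiction. ∎

## D Proofs for Section 5

**Proof of Theorem 3, part 1.** Draw $n\ge d$ examples and give a point with label $y$ the score $y-\eta$. Run Sweep with $L=\ln(4n^2/\delta)$, and return the bounding rectangle $R$ of the survivors.

Given the points, the scores of the negative ones are i.i.d. with mean zero. As in Appendix B, they remain so in order of deletion. By Hoeffding's inequality, with probability at least $1-\delta/2$, every window of $\ell$ such scores has a sum of absolute value at most $\sqrt{2\ell L}$. Lemma 1 then gives $R\subseteq R^*$.

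Every positive point has score $1-\eta$. So the number of deleted positive points is at most
$$\frac{2\sqrt{dnL}+2d+\sqrt{2nL}}{1-\eta}.$$
Every sample point in $R^*\setminus R$ is among them. The sets $R^*\setminus R$ form a class of VC dimension at most $2d$. With probability at least $1-\delta/2$, their empirical and true measures therefore differ by $O(\sqrt{(d+\ln(1/\delta))/n})$, uniformly [19, Theorem 6.8]. The error is thus $O\big(\sqrt{dL/n}/(1-\eta)\big)$, which gives the claim. ∎

**Proof of Theorem 3, part 2.** Use the blocks of Appendix C.2, with $p=10\epsilon$ and
$$D=\frac1B\sum_j\big((1-p)N_j+pP_j\big).$$
Note that $pQ=o(1)$. Suppose that, for infinitely many $d$, the learner succeeds with $m\le d^{1-\gamma}/\epsilon^2$ examples.

If its classifier $h$ has error at most $\epsilon$, then at least half of the blocks satisfy
$$(1-p)N_j(h)+p\big(1-P_j(h)\big)\le2\epsilon .$$
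For these blocks, $P_j(h)\ge4/5$ and $N_j(h)\le4\epsilon$. Since $U_j\ge P_j/Q$, we get $U_j(h)-N_j(h)\ge1/(2Q)$ for large $d$. Some fixed $j$ has this property with probability at least $0.45$. By Lemma 3, a circuit of polynomial size finds $s^j$ from the training set and fresh LWE samples with probability at least $1/5$.

It remains to simulate the training set without $s^j$. Examples from other blocks can be sampled using their own secrets. Examples from block $j$ with label $0$ can be sampled by Lemma 2. By (1), the examples from block $j$ with label $1$ have measure
$$\frac{(1-p)\eta N_j+pP_j}{B}=\frac{\big((1-p)\eta+p-pQ\big)N_j+pQ\,U_j}{B}+\frac pB(f_j-1)N_j .$$

The last term has mass zero, and we drop it. For large $d$, what remains is a nonnegative combination of $N_j$ and $U_j$ that is at least $\eta N_j/(2B)$, and it can be sampled. The $\chi^2$ divergence of a true example from a simulated one is at most
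$$\frac{(2pQ/B)^2}{\eta/(2B)}=\frac{8p^2Q^2}{\eta B}.$$

Multiplying by $m$ gives $d^{-\gamma+o(1)}$. By (2), the circuit still finds $s^j$ with probability at least $1/5-o(1)$ on the simulated training set. This contradicts Assumption 1. ∎
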